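# Sequential Low-Multilinear-Rank Approximation of Large Gaussian Tensors: Exact Gains and Recovery Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**—We compare three non-iterative algorithms for low multilinear rank (mrank) approximation: the truncated higher-order SVD (THOSVD), its sequential version (SeMP, or ST-HOSVD), and the refinement SeLRAP of Goulart and Comon. The input is a real Gaussian tensor of fixed order $N\ge3$, with dimensions and target ranks proportional to $I\to\infty$. On pure noise, SeMP lowers the squared error of THOSVD by an explicit multiple of $I^{N/2+1}$, and SeLRAP gains a further explicit multiple of $I^2$. When a signal of fixed mrank is planted at the critical scale, a deterministic recursion describes the sequential truncation in every mode but the last. For a rank-one signal, with a unit rank in the next-to-last mode and no loss in the last one, this gives the exact threshold at which SeMP and SeLRAP begin to recover the factor of the unit mode. It is strictly below that of THOSVD. The ratio of the two energy thresholds has infimum $\sqrt2-1$ over all orders and such ranks.

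**Index Terms**—Multilinear rank, sequential truncation, random tensor, spiked model, phase transition.

## I. INTRODUCTION

Low-mrank approximations are often computed with a fixed number of matrix factorizations. THOSVD [2] treats the modes separately. SeMP [3] compresses each mode before examining the next. SeLRAP [1], which extends a rank-one method of [4], follows SeMP with a backward pass of projections. The usual worst-case measure does not separate THOSVD from SeMP, since both have the tight approximation ratio $N$ [5]. Yet the simulations of [1] show small and very regular differences on random tensors, with SeLRAP ahead. This ranking is proved in [1] for mrank $(1,R,R)$.

We ask how large these differences are on a typical large tensor, and whether they can decide if a signal is found at all.

The closest work concerns the spiked tensor model [6]. The sharp threshold of unfolding methods was found in [7], [8], and extended to THOSVD with fixed mrank in [9]; see [10] for symmetric tensors. Recursive unfolding is shown in [8] to recover a rank-one signal above the same threshold. To our knowledge, no such analysis covers a mode that is processed after a truncation of proportional rank. The difficulty is that the earlier projectors have about $I^2$ parameters fitted to the same noise, which is enough freedom to distort the whole spectrum of the next unfolding.

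We show that, for Gaussian noise, the projectors chosen by SeMP only shift that spectrum. This yields the three errors on pure noise (Theorem 5), the asymptotically best order of the modes (Corollary 6), and a recursion for a planted signal (Theorem 8). The recursion shows that truncating a mode in which no singular value stands out can make one stand out in the next mode. For example, with mrank $(R,1,R)$ and $R$ a tenth of the first dimension, the unit mode of SeLRAP needs about 81% of the signal energy that THOSVD needs (Theorem 10).

These are thresholds of specific algorithms. In the symmetric model, any constant fraction of the unfolding threshold is reachable in polynomial time, with an exponent that depends on the fraction [11], [12]. Here the gain comes from unmodified algorithms whose cost has the same order as that of THOSVD.

*Notation:* We write $\bullet_n$, $\otimes$ and $\boxtimes$ for the mode-$n$, tensor and Kronecker products, and $X_{\langle n\rangle}$ for the mode-$n$ unfolding of $\mathcal X$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The traceless part of a square matrix $A$ is $A^\circ$. Projectors are orthogonal, and $P^\perp=\mathrm{Id}-P$. "Gaussian" means having independent real standard normal entries. Limits of random quantities, including $o(\cdot)$ and $O(\cdot)$, are in probability. Constants $C$ do not depend on $I$.

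## II. STATE OF THE ART

Throughout, $N\ge3$ is fixed and the dimensions are $I_n=c_nI$ with constant $c_n>0$. Unless stated otherwise, the target ranks are $R_n=\rho_nI_n$ with constant $\rho_n\in(0,1)$. Put $M=I_1\cdots I_N$ and $\omega=I^{(N+1)/2}$. The input is
$$\mathcal X=M^{1/4}\,\mathcal C\bullet_1U_1\cdots\bullet_NU_N+\mathcal N,\tag{1}$$
where $\mathcal N$ is Gaussian, $\mathcal C$ is a fixed $d\times\dots\times d$ tensor, and the deterministic matrices $U_n$ have orthonormal columns.

### A. The three algorithms

THOSVD returns $\mathcal X\bullet_1Q_1\cdots\bullet_NQ_N$, where $Q_n$ projects onto the $R_n$ dominant eigenvectors of $X_{\langle n\rangle}X_{\langle n\rangle}^T$.

SeMP starts from $\mathcal W^{(1)}=\mathcal X$ and performs the *sweep*
$$G_n=W^{(n)}_{\langle n\rangle}W^{(n)T}_{\langle n\rangle},\qquad \mathcal W^{(n+1)}=\mathcal W^{(n)}\bullet_n\bar U_n^T .$$
Here $\bar U_n$, a measurable function of $G_n$, holds its $R_n$ dominant eigenvectors. The output is $\mathcal X\bullet_1P_1\cdots\bullet_NP_N$ with $P_n=\bar U_n\bar U_n^T$. Let $L_n$ be the number of columns of $W^{(n)}_{\langle n\rangle}$, and put
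$$H_n=G_n^\circ/\sqrt{I_nL_n}.$$
The proofs also use sweeps that skip some modes, with $P_k=\mathrm{Id}$ for a skipped mode.

SeLRAP performs the same sweep and sets $\mathcal Z^{(N)}=\mathcal W^{(N)}\bullet_NP_N$. For $n=N-1,\dots,1$, it obtains $Z^{(n)}_{\langle n\rangle}$ by projecting the rows of $W^{(n)}_{\langle n\rangle}$ onto the row space of $Z^{(n+1)}_{\langle n\rangle}$. It returns $\mathcal Z^{(1)}$.

Each output $\hat{\mathcal X}$ has squared error $\varepsilon=\|\mathcal X\|_F^2-\|\hat{\mathcal X}\|_F^2$.

### B. A single Gaussian unfolding

Let $\Xi$ be a $k\times L$ Gaussian matrix with $k\to\infty$ and $L/k\to\infty$. Then $\Xi=(\Xi\Xi^T)^{1/2}V^T$, where $V$ is a uniformly distributed frame independent of the Wishart matrix $\Xi\Xi^T$. The singular values of $\Xi$ lie within $(1+o(1))\sqrt k$ of $\sqrt L$ [13]. The *normalized Wishart matrix* $S=(\Xi\Xi^T)^\circ/\sqrt{kL}$ has the semicircle law $\sigma$ on $[-2,2]$ as limiting spectral distribution [14], and $\|S\|\to2$.

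Given $\rho$, define $\tau\in(0,\pi)$ by $\pi\rho=\tau-\sin\tau\cos\tau$, so that $\sigma([2\cos\tau,2])=\rho$. Put
$$\kappa(\rho)=\int_{2\cos\tau}^2x\,d\sigma=\frac{4\sin^3\tau}{3\pi},\qquad m(\theta,\rho)=1-\frac2\pi\int_\tau^\pi\frac{\sin^2t\,dt}{1+\theta^2-2\theta\cos t}.$$

Suppose $H=U\Theta U^T+S+o(1)$ in spectral norm, where $\Theta\succeq0$ is fixed and $U$ is deterministic with orthonormal columns. Let $g$ be the Stieltjes transform of $\sigma$. Orthogonal invariance of $S$ and the Woodbury identity give $U^T(H-z)^{-1}U\to(g(z)^{-1}+\Theta)^{-1}$ for nonreal $z$. For a scalar $\theta$, this limit is the transform of
$$d\mu_\theta=\frac{d\sigma(x)}{1+\theta^2-\theta x}+(1-\theta^{-2})_+\,\delta_{\theta+1/\theta};$$
see [15], [16]. Hence the dominant projector $P$ of $H$ of rank $\rho k$ satisfies
$$U^TPU\to m(\Theta,\rho).\tag{2}$$
If $U=u$ is a vector and $\Theta=\theta$, at most one eigenvalue of $H$ leaves the bulk, by interlacing. The dominant eigenvector $\hat u$ then satisfies
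$$\langle\hat u,u\rangle^2\to(1-\theta^{-2})_+ .\tag{3}$$

## III. APPROXIMATION OF PURE NOISE

### A. Uniform bounds and stability

For square matrices $B_k$, define
$$\Gamma_n(\mathcal Y;B)=Y_{\langle n\rangle}\big(\boxtimes_{k\ne n}B_k\big)Y_{\langle n\rangle}^T,\qquad \bar\Gamma_n=\Gamma_n-\Big(\prod_{k\ne n}\operatorname{tr}B_k\Big)\mathrm{Id}.$$
Thus $G_n=\Gamma_n(\mathcal X;P_1,\dots,P_{n-1},\mathrm{Id},\dots)$. For every $n$, the multilinear form
$$T(B)=\langle\mathcal Y,\mathcal Y\bullet_1B_1\bullet_2B_2\cdots\rangle-\prod_k\operatorname{tr}B_k$$
equals $\langle B_n,\bar\Gamma_n\rangle$.

We use the Hanson–Wright inequality [17]: for a Gaussian vector $\xi$ and a fixed matrix $\Delta$, with probability at least $1-2e^{-t}$,
$$|\xi^T\Delta\xi-\operatorname{tr}\Delta|\le C(\sqrt t\,\|\Delta\|_F+t\|\Delta\|).\tag{4}$$

**Lemma 1.** Let $\mathcal Y$ be Gaussian of order $p\ge2$, with dimensions proportional to $I$. With probability tending to one, (a)–(c) hold for all $j$ and all matrices with $\|B_k\|\le1$ for $k\neq j$.

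(a) $|\langle\mathcal Y,x_1\otimes\dots\otimes x_p\rangle|\le C\sqrt I$ for all unit vectors $x_k$.

(b) If $p\ge3$, then $|T(B)|\le CI^{(p+1)/2}\|B_j\|_F$.

(c) If some $B_k$ with $k\ne j$ has rank one, then $|T(B)|\le CI^{p/2}\|B_j\|_F$.

(d) Moreover, let $p\ge3$, and let $B_k$, $k\ne n$, be arbitrary random matrices of norm $O(1)$, one of which has $\|B_j\|_F=o(\sqrt I)$. Then $\|\bar\Gamma_n\|_F=o(I^{(p+1)/2})$.

*Proof.* On a product of $q$ unit balls, a multilinear form is at most twice its maximum over a product of $1/(2q)$-nets. The logarithm of the number of net points is at most $C$ times the total dimension. Hence (4) holds uniformly when $t$ is a suitable multiple of that dimension.

For (a), take $\Delta=(\boxtimes x_k)(\boxtimes y_k)^T$ and $t=CI$. For (b), take $t=CI^2$ and $\|B_j\|_F=1$, so that $\|\Delta\|_F\le CI^{(p-1)/2}$. In (c) we have $\|\Delta\|_F\le CI^{(p-2)/2}$, which suffices when $p\ge4$.

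For $p=3$, say $B_3=xy^T$. The contractions $Y_x,Y_y$ in mode 3 have norm at most $C\sqrt I$ by (a). So both $\operatorname{tr}(Y_x^TB_1Y_yB_2^T)$ and $\operatorname{tr}B_1\operatorname{tr}B_2$ are bounded by $CI\|B_1\|_F\|B_2\|_F$, which gives (c). For $p=2$, both terms of $T$ are bounded by $CI\|B_j\|$.

For (d), fix $\eta\in(0,1)$, and suppose that all $\|B_k\|\le1$ and $\|B_j\|_F\le\eta^2\sqrt I$. Split a test matrix with $\|B_n\|_F\le1$ at singular value $\eta$. This gives $B_n=B'+B''$ with $\|B'\|\le\eta$, $\|B'\|_F\le1$ and $\|B''\|_*\le1/\eta$. The constraints on $B_j$ and $B'$ define unit balls of norms, so the net argument bounds the contribution of $B'$ by $C(\eta^2I^{(p+1)/2}+\eta I^2)$. By (c), that of $B''$ is at most $C\eta I^{(p+1)/2}$. The constants do not depend on $\eta$, so we may let $\eta\to0$. ∎

By duality, (b) gives, for order $N$,
$$\|\bar\Gamma_n\|_F\le C\omega\prod_{k\ne n}\|B_k\|,\qquad \|\bar\Gamma_n\|_*\le C\omega\|B_j\|_F\prod_{k\ne j,n}\|B_k\|.\tag{5}$$

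**Lemma 2.** Let $\Pi$ be a uniformly distributed projector of rank $k$ in $\mathbb R^b$, and let $\Delta$ be fixed and symmetric. For $t\ge1$, with probability at least $1-e^{-t}$,
$$\Big|\operatorname{tr}(\Delta\Pi)-\frac kb\operatorname{tr}\Delta\Big|\le C(\sqrt{kt}+t)\frac{\|\Delta\|_F}{b}.$$

*Proof.* Let $\Pi$ project onto the range of a $b\times k$ Gaussian matrix $\Xi$. By invariance, $\mathbb E[\Xi\Xi^T\mid\Pi]=b\Pi$. Thus $b\operatorname{tr}(\Delta\Pi)-k\operatorname{tr}\Delta$ is a conditional expectation of $\operatorname{tr}(\Xi^T\Delta\Xi)-k\operatorname{tr}\Delta$. By (4), the latter has $L^t$ norm at most $C(\sqrt{kt}+t)\|\Delta\|_F$. Apply the Jensen and Markov inequalities. ∎

**Lemma 3.** Apply the same sweep to $\mathcal Y$ and to a Gaussian tensor $\mathcal Y'$ of order $N$, and suppose that each $H_n'$ has limiting spectrum $\sigma$. Assume one of the following:

(i) $\mathcal Y=\mathcal Y'\bullet_jA$, where mode $j$ is skipped and $\|A-\mathrm{Id}\|=o(1)$;

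(ii) $\mathcal Y$ is given by (1) with $\mathcal N=\mathcal Y'$;

(iii) $\mathcal Y=\mathcal Y'\bullet_j\Pi^\perp+\mathcal Y''\bullet_j\Pi$, where $\mathcal Y''$ is an independent copy of $\mathcal Y'$ and $\Pi$ is a projector of rank $o(I)$.

Here $A$ and $\Pi$ may depend on the tensors. Then, in each swept mode,
$$\|H_n-H'_n\|_*=o(I),\qquad\|P_n-P_n'\|_F=o(\sqrt I).$$

*Proof.* We first show that, in each swept mode and uniformly over $\|B_k\|\le1$,
$$\|\Gamma_n^\circ(\mathcal Y;B)-\Gamma_n^\circ(\mathcal Y';B)\|_*=o(I\sqrt M).\tag{6}$$
In case (i), $B_j$ is replaced by $A^TB_jA$, so (5) applies. In case (ii), expanding gives
$$\Gamma_n(\mathcal Y;B)=\Gamma_n(\mathcal N;B)+\sqrt M\,U_n\Gamma_n\big(\mathcal C;(U_k^TB_kU_k)\big)U_n^T+E.\tag{7}$$
The cross term $E$ has rank at most $2d$. By Lemma 1(a), its norm is $O(M^{1/4}\sqrt I)=o(\sqrt M)$. Thus the left side of (6) is $O(\sqrt M)$.

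In case (iii), stack $\mathcal Y'$ and $\mathcal Y''$ along mode $j$ into one Gaussian tensor. Its mode-$j$ products with $A=[\Pi^\perp,\Pi]$ and $A'=[\mathrm{Id},0]$ are $\mathcal Y$ and $\mathcal Y'$. Both matrices have orthonormal rows, and $\|A-A'\|_F=o(\sqrt I)$. For $n\ne j$, use the second bound in (5). For $n=j$, use the first, together with $\|A\bar\Gamma_jA^T-A'\bar\Gamma_jA'^T\|_*\le2\|A-A'\|_F\|\bar\Gamma_j\|_F$.

Now proceed along the sweep. If the earlier projectors are close, replace them one at a time. Then (5) and (6) give $\|H_n-H_n'\|_*=o(I)$.

Work in an eigenbasis of $H_n'$, with decreasing eigenvalues $\lambda_i$, and put $\delta_i=|(P_n'-P_n)_{ii}|$. Then $\sum\delta_i=\|P_n-P_n'\|_F^2$. Since $P_n$ maximizes $\operatorname{tr}(PH_n)$ among projectors of rank $R_n$,
$$\sum_i|\lambda_i-\lambda_{R_n}|\,\delta_i=\operatorname{tr}\big((P_n'-P_n)H_n'\big)\le\|H_n-H_n'\|_* .$$
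For fixed $\eta>0$, at most $C\eta I+o(I)$ eigenvalues lie within $\eta$ of $\lambda_{R_n}$. Hence $\sum\delta_i\le C\eta I+o(I)$. Let $\eta\to0$. ∎

### B. Gram matrices along the sweep

Put $K_n=\bar\Gamma_n(\mathcal X;(P_k)_{k\ne n})$ and $\ell_n=\prod_{k\ne n}\operatorname{rank}P_k$. Note that $\omega=O(\ell_n)$ and that $\omega^2/\ell_n$ is proportional to $I^2$. Let $\nu_k(K)$ be the Euclidean norm of the $k$ largest singular values of $K$.

**Proposition 4.** For any sweep of a Gaussian tensor $\mathcal X$ and any swept mode $n$:

(a) $H_n$ has limiting spectrum $\sigma$, and $\operatorname{tr}(P_nH_n)/I_n\to\kappa(\rho_n)$;

(b) $\nu_k(K_n)=o(\omega)$ for every deterministic $k=o(I)$;

(c) $\|P_n^\perp K_nP_n\|_F^2=\ell_n(1-\ell_n/L_n)R_n(I_n-R_n)+o(\omega^2)$.

*Proof.* (a) We use induction on the number of swept modes, for all shapes at once. Label the first swept mode 1. There the claim follows from Section II-B.

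We have $W^{(2)}_{\langle1\rangle}=\Sigma V^T$, where $\Sigma$ holds the $R_1$ dominant singular values and $V$ is a uniform frame independent of $G_1$. Let $\Omega$ be an independent $R_1\times R_1$ Wishart matrix with $L_1$ degrees of freedom. Then $\Omega^{1/2}V^T$ is the unfolding of a Gaussian tensor $\mathcal X'$, and
$$\mathcal W^{(2)}=\mathcal X'\bullet_1A,\qquad A=\Sigma\Omega^{-1/2}=\mathrm{Id}+o(1).\tag{8}$$
The induction hypothesis applies to the rest of the sweep on $\mathcal X'$, which has the same $L_n$ and $\ell_n$. Lemma 3(i) transfers (a) to $\mathcal X$, because the nuclear norm bounds the $\ell^1$ distance between ordered spectra.

(b) Take a $1/4$-net, in spectral norm, of the rank-$k$ projectors of $\mathbb R^{I_n}$, with $e^{O(kI)}$ points. For symmetric $K$, the maxima of $\|K\Pi\|_F$ and of $\|\Pi K\Pi\|_F$ over all rank-$k$ projectors both equal $\nu_k(K)$. Hence $\nu_k(K)\le2\max_{\rm net}\|\Pi K\Pi\|_F$.

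For $\Pi$ in the net, sweep $\mathcal X\bullet_n\Pi^\perp+\mathcal X''\bullet_n\Pi$, where $\mathcal X''$ is an independent copy of $\mathcal X$. Let $K^\Pi$ be $\bar\Gamma_n(\mathcal X;\cdot)$ evaluated at the resulting projectors. Apply Lemmas 3(iii) and 1(d) to the $\Pi$ that maximizes $\|K^\Pi-K_n\|_F$. They show that this maximum is $o(\omega)$.

For each fixed $\Pi$, the projectors are independent of $\mathcal X\bullet_n\Pi$. So $\Pi K^\Pi\Pi$ is a $k\times k$ Wishart matrix with $\ell_n$ degrees of freedom, minus its mean. Use (4) with $t=CkI$, which covers both the net and a net of $k\times k$ test matrices. This gives
$$\max_{\rm net}\|\Pi K^\Pi\Pi\|_F=O(\sqrt{\ell_nkI}+kI)=o(\omega).$$

(c) We use the same induction. For the first mode, drop the index 1. Let $W=\bar U^TX_{\langle1\rangle}$ and $E=\bar U_\perp^TX_{\langle1\rangle}$, where $\bar U_\perp$ holds the remaining eigenvectors of $G$. The Kronecker product $F$ of the other projectors is a function of $W$, and the required quantity is $\|EFW^T\|_F^2$.

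Let $\Pi_W$ project onto the row space of $W$. Given $G$ and $W$, the right singular vectors of $E$ form a uniform frame in the range of $\Pi_W^\perp$. As in (8), we can write $E=(\mathrm{Id}+o(1))\,\Xi\,\Pi_W^\perp$, with $\Xi$ Gaussian and independent of $W$. Chebyshev's inequality gives
$$\|EFW^T\|_F^2=(1+o(1))(I_1-R_1)\|\Pi_W^\perp FW^T\|_F^2.$$
By (b) with $k=1$, the matrix $Y=WFW^T$ equals $\ell(\mathrm{Id}+o(1))$. Also $WW^T=L(\mathrm{Id}+o(1))$. Therefore
$$\|\Pi_W^\perp FW^T\|_F^2=\operatorname{tr}\big(Y-Y(WW^T)^{-1}Y\big)=R_1\ell\,(1-\ell/L+o(1)).$$

For a later mode, use (8), and mark the quantities of $\mathcal X'$ with primes. By Lemmas 3(i) and 1(d), $K_n-K_n'$ is a scalar matrix up to $o(\omega)$ in Frobenius norm. A scalar matrix does not affect $P_n^\perp K_nP_n$. Choose a deterministic $k=o(I)$ with $\|P_n-P_n'\|_F^2=o(k)$. By (b) and (5),
$$\|K_n'(P_n-P_n')\|_F\le\nu_k(K_n')+k^{-1/2}\|K'_n\|_F\|P_n-P_n'\|_F=o(\omega).$$
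So $P_n^\perp K_nP_n$ is within $o(\omega)$ of its primed version, to which the induction hypothesis applies. ∎

### C. Comparison of the errors

**Theorem 5.** Let $\mathcal X$ be Gaussian, with the proportional dimensions and ranks of Section II. Put $\varrho=\rho_1\cdots\rho_N$ and $\alpha_n=I_n\kappa(\rho_n)/\rho_n$. Then
$$\varepsilon_{\rm THOSVD}=(1-\varrho)\|\mathcal X\|_F^2-\varrho\sqrt M\sum_{n=1}^N\alpha_n+o(I\sqrt M),\tag{9}$$
$$\varepsilon_{\rm SeMP}=(1-\varrho)\|\mathcal X\|_F^2-\varrho\sqrt M\sum_{n=1}^N\frac{\alpha_n}{\sqrt{\rho_1\cdots\rho_{n-1}}}+o(I\sqrt M),\tag{10}$$
$$\varepsilon_{\rm SeLRAP}=\varepsilon_{\rm SeMP}-\sum_{n=1}^{N-1}R_n(I_n-R_n)(1-\rho_{n+1}\cdots\rho_N)+o(I^2).\tag{11}$$

*Proof.* *SeMP.* We have
$$\|\mathcal W^{(n+1)}\|_F^2=\rho_n\|\mathcal W^{(n)}\|_F^2+\sqrt{I_nL_n}\operatorname{tr}(P_nH_n),$$
with $I_nL_n=M\rho_1\cdots\rho_{n-1}$. Proposition 4(a) gives (10).

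*THOSVD.* Substitute $Q_n=\rho_n\mathrm{Id}+Q_n^\circ$ in $\langle\mathcal X,\mathcal X\bullet_1Q_1\cdots\bullet_NQ_N\rangle$. By Section II-B, the terms with at most one traceless factor give (9). Consider a term with at least two. After relabeling, its factors are $Q_1^\circ$ and $B_k\in\{\rho_k\mathrm{Id},Q_k^\circ\}$.

Replace the Wishart factor in the polar decomposition of $X_{\langle1\rangle}$ by an independent copy. This gives a Gaussian tensor $\mathcal X'$, independent of $Q_1$, with $\mathcal X=\mathcal X'\bullet_1A$ and $A=\mathrm{Id}+o(1)$. Since some $B_k$ is traceless, the term equals the form $T(A^TQ_1^\circ A,B_2,\dots,B_N)$ of $\mathcal X'$.

Let $B_k'$ be the counterpart of $B_k$ computed from $\mathcal X'$. Lemma 3(i), for sweeps of one mode, gives $\|B_k-B_k'\|_F=o(\sqrt I)$. By Lemma 1(b), the term is
$$\operatorname{tr}\big(Q_1^\circ\,\bar\Gamma_1(\mathcal X';B')\big)+o(I\sqrt M).$$
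The projector $Q_1$ is uniform and independent of $\mathcal X'$. By Lemma 2 and (5), this trace is $O(\omega)=o(I\sqrt M)$.

*SeLRAP.* We show by backward induction that $\mathcal Z^{(n)}=\mathcal W^{(n)}\bullet_nB_n\cdots\bullet_NB_N$ with $\|B_k-P_k\|=o(1)$. For $n=N$, take $B_N=P_N$. For $n<N$, write
$$W=W^{(n)}_{\langle n\rangle},\quad Y=\big(\mathcal W^{(n)}\bullet_{n+1}B_{n+1}\cdots\bullet_NB_N\big)_{\langle n\rangle},\quad Z=Z^{(n+1)}_{\langle n\rangle}=\bar U_n^TY.$$
The matrices $WY^T$ and $YY^T$ are values of $\Gamma_n(\mathcal X;\cdot)$. Their arguments are $P_k$ for $k<n$, and respectively $B_k$ and $B_k^TB_k$ for $k>n$. By Lemma 1(d), each has the form
$$s\,\mathrm{Id}+K_n+E,\qquad s=\ell_n(1+o(1)),\quad\|E\|_F=o(\omega).\tag{12}$$
By Proposition 4(b), both equal $\ell_n(\mathrm{Id}+o(1))$ in spectral norm. Now $Z^{(n)}_{\langle n\rangle}=B_nY$ with
$$B_n=WY^T\bar U_n(ZZ^T)^{-1}\bar U_n^T=P_n+o(1),$$
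which completes the induction.

Let $\Pi_Z$ project onto the row space of $Z$. Since $\mathcal Z^{(n+1)}$ is an orthogonal projection of $\mathcal W^{(n+1)}$, we have $\langle\bar U_n^TW-Z,Z\rangle=0$. Consequently,
$$\|\mathcal Z^{(n)}\|_F^2-\|\mathcal Z^{(n+1)}\|_F^2=\|P_n^\perp W\Pi_Z\|_F^2+\|(\bar U_n^TW-Z)\Pi_Z\|_F^2 .$$
By (12), the first term is $\|P_n^\perp K_nP_n\|_F^2/\ell_n+o(I^2)$. Also by (12), $(\bar U_n^TW-Z)Z^T$ is scalar up to $o(\omega)$ in Frobenius norm. It is traceless, so it is itself $o(\omega)$, and the second term is $o(I^2)$. Apply Proposition 4(c), with $\ell_n/L_n=\rho_{n+1}\cdots\rho_N$, and sum over $n$. Since $\mathcal Z^{(N)}$ has the norm of the SeMP output, this gives (11). ∎

**Corollary 6.** In the setting of Theorem 5, with probability tending to one,
$$\varepsilon_{\rm SeLRAP}<\varepsilon_{\rm SeMP}<\varepsilon_{\rm THOSVD}.$$
Up to $o(I\sqrt M)$, both sequential errors are minimized by processing the modes in increasing order of
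$$\frac{I_n\,\kappa(\rho_n)}{\sqrt{\rho_n}-\rho_n}.$$

*Proof.* The inequalities follow from (9)–(11). Exchanging two adjacent modes changes only their own terms in (10). Placing $i$ before $j$ is at least as good precisely when $\alpha_i+\rho_i^{-1/2}\alpha_j\ge\alpha_j+\rho_j^{-1/2}\alpha_i$, which is the stated order. Finally, $I^2=o(I\sqrt M)$. ∎

## IV. RECOVERY OF A PLANTED SIGNAL

### A. A recursion for the signal

To locate a single outlying eigenvalue, we must control $H_n$ in spectral norm. We do so with the rotational invariance that survives in the unprocessed modes.

Fix $2\le n\le N-1$, and put $a=I_1\cdots I_{n-1}$ and $b=I_n\cdots I_N$. Then $ab=M$ and $I^2=O(b)$. Let $\mathcal F$ be the set of products $B_1\boxtimes\dots\boxtimes B_{n-1}$ of symmetric matrices of norm at most one. Put
$$D(F,Y)=Y^TFY-(\operatorname{tr}F)\,\mathrm{Id},$$
and let $\Lambda(F,Y)$ be the diagonal matrix of its ordered eigenvalues.

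**Lemma 7.** Let $Y,Y'$ be independent $a\times b'$ Gaussian matrices, with $b'\le b$. Uniformly over $F\in\mathcal F$,
$$\|D(F,Y)\|_F=O(b\sqrt a),\qquad\|\Lambda(F,Y)-\Lambda(F,Y')\|_F=o(b\sqrt a).$$

*Proof.* With probability tending to one, $\|Y\|$ and $\|Y'\|$ are at most $r=2(\sqrt a+\sqrt b)$. Fix $F$. On the set $\|Y\|\le r$, the ordered spectrum of $Y^TFY$ is a $2r$-Lipschitz function of $Y$, by the Hoffman–Wielandt inequality. Only its first $a$ and last $a$ coordinates can be nonzero. Extend it to all $Y$ by Kirszbraun's theorem, with values in the same coordinate subspace.

By the Gaussian Poincaré inequality, its mean squared distance from its expectation is at most $4r^2\min\{2a,b\}=O(ab)$. By Gaussian concentration [17], the distance exceeds $C\sqrt{ab}+2rt$ with probability at most $e^{-t^2/2}$.

For fixed $\eta$, a product of $\eta$-nets for the factors of $F$ has $e^{O(I^2)}$ points. Take $t$ to be a large multiple of $I$, and note that $\sqrt{ab}+rI=o(b\sqrt a)$. Then, uniformly over the net, $\Lambda(F,Y)$ and $\Lambda(F,Y')$ are within $o(b\sqrt a)$ of the same deterministic matrix. That matrix has Frobenius norm at most $3b\sqrt a$ for large $I$, by Markov's inequality and
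$$\mathbb E\|D(F,Y)\|_F^2=(b'^2+b')\|F\|_F^2\le2b^2a.$$
Since $D$ is multilinear in the factors of $F$, the first claim follows. Passing from any $F$ to the nearest net point then changes both spectra by at most $C\eta b\sqrt a$. Let $\eta\to0$. ∎

Starting from $\mathcal C^{(1)}=\mathcal C$, define
$$\Theta_n=C^{(n)}_{\langle n\rangle}C^{(n)T}_{\langle n\rangle},\qquad \mathcal C^{(n+1)}=\mathcal C^{(n)}\bullet_n\Big(\frac{m(\Theta_n,\rho_n)}{\sqrt{\rho_n}}\Big)^{1/2}.\tag{13}$$

**Theorem 8.** Let $\mathcal X$ follow (1), let $n\le N-1$, and let $R_1,\dots,R_{n-1}$ be proportional to the dimensions. On a suitable probability space there is a normalized Wishart matrix $S_n$, of size $I_n$ and with $L_n$ degrees of freedom, such that
$$\|H_n-U_n\Theta_nU_n^T-S_n\|\to0.$$
If also $R_n=\rho_nI_n$, then $U_n^TP_nU_n\to m(\Theta_n,\rho_n)$.

*Proof.* The second claim follows from the first and (2). We prove the first by induction. By (7) and the limits of $U_k^TP_kU_k$ for $k<n$,
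$$H_n=U_n\Theta_nU_n^T+\Gamma_n^\circ(\mathcal N;P_1,\dots,P_{n-1},\mathrm{Id},\dots)/\sqrt{I_nL_n}+o(1).$$
This settles $n=1$.

For $n\ge2$, reshape $\mathcal N$ as an $a\times b$ matrix $\Xi$, and let $\Xi'$ be an independent copy. Put $F=P_1\boxtimes\dots\boxtimes P_{n-1}$, and let $\operatorname{Tr}'$ be the partial trace over the modes after $n$. Up to a scalar matrix and the normalization, the noise term above is $\operatorname{Tr}'D(F,\Xi)$. The matrix $\operatorname{Tr}'(\Xi'^TF\Xi')$ is exactly Wishart, with $L_n$ degrees of freedom. It therefore suffices to couple $\operatorname{Tr}'D(F,\Xi)$ and $\operatorname{Tr}'D(F,\Xi')$ so that they differ by a scalar matrix plus $o(\sqrt M)$ in spectral norm.

*Step 1: removing the signal directions.* Let $\Pi_0$ project onto the range of $U_n\boxtimes\dots\boxtimes U_N$. Let the columns of $J$ be an orthonormal basis of its complement. For a symmetric matrix $D$, put
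$$\beta(D)=\max|(w\boxtimes v)^TD(u\boxtimes v)|.$$
The maximum is over unit vectors $w$, columns $u$ of $U_n$, and columns $v$ of $U_{n+1}\boxtimes\dots\boxtimes U_N$. Expanding $D-\Pi_0^\perp D\Pi_0^\perp=D\Pi_0+\Pi_0D-\Pi_0D\Pi_0$ in these columns gives
$$\|\operatorname{Tr}'(D-\Pi_0^\perp D\Pi_0^\perp)\|\le C\beta(D).\tag{14}$$
We show that $\beta=o(\sqrt M)$ for both $D(F,\Xi)$ and $D(F,\Xi')$.

Suppose that $D$ is orthogonally invariant in law, and condition on its spectrum. An off-diagonal entry has second moment at most $\|D\|_F^2/(b(b-1))$. A diagonal entry has second moment $((\operatorname{tr}D)^2+2\|D\|_F^2)/(b(b+2))$. Hence
$$\beta(D)^2=O\big(I\|D\|_F^2/b^2+(\operatorname{tr}D)^2/b^2\big).$$
This applies to $D(F,\Xi')$. It also applies to $D(F^0,\Xi)$, where $F^0$ comes from sweeping $\mathcal N$ alone, because $F^0$ depends only on $\Xi\Xi^T$. In both cases $\|D\|_F=O(b\sqrt a)$ by Lemma 7, and $\operatorname{tr}D=O(I\sqrt M)$ by Lemma 1(b). So $\beta^2=O(Ia+I^2M/b^2)=o(M)$.

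Next, $(w\boxtimes v)^TD(F,\Xi)(u\boxtimes v)$ is the form $T(P_1,\dots,P_{n-1},wu^T)$ of the order-$n$ Gaussian tensor obtained by contracting $\mathcal N$ with $v$. By Lemmas 3(ii) and 1(c), replacing $F$ by $F^0$ changes it by $o(I^{(n+1)/2})$, uniformly in $w$. This is $o(\sqrt M)$ because $n\le N-1$.

*Step 2: coupling the remaining blocks.* Put $Y=\Xi J$ and $Y'=\Xi'J$, and let $b'$ be their number of columns. Let $X$ be the $a\times b$ reshaping of $\mathcal X$. The matrix $F$ depends only on
$$XX^T=X\Pi_0X^T+YY^T,$$
and $Y$ is independent of $X\Pi_0$. Rotating $Y$ on the right thus preserves $F$ and the joint law. So $D(F,Y)=J^TD(F,\Xi)J$ is orthogonally invariant, as is $D(F,Y')$.

These two matrices therefore have the laws of $O\Lambda(F,Y)O^T$ and $O\Lambda(F,Y')O^T$, where we use the same independent Haar matrix $O$. The difference $\Delta=\Lambda(F,Y)-\Lambda(F,Y')$ satisfies $\|\Delta\|_F=o(b\sqrt a)$, because Lemma 7 is uniform in $F$. For a unit vector $w$,
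$$w^T\operatorname{Tr}'(JO\Delta O^TJ^T)\,w=\operatorname{tr}(\Delta\,O^TA_wO),\qquad A_w=J^T(ww^T\boxtimes\mathrm{Id})J.$$
Apart from zeros, the eigenvalues of $A_w$ are $1$, repeated $k=b/I_n-d^{N-n}$ times, and $1-\|U_n^Tw\|^2$, repeated $d^{N-n}$ times. Apply Lemma 2 to the two corresponding projectors, with $t=CI$. Using $|\operatorname{tr}\Delta|\le\sqrt b\|\Delta\|_F$ and $I=O(\sqrt b)$, we obtain
$$\operatorname{tr}(\Delta\,O^TA_wO)=\frac{k}{b'}\operatorname{tr}\Delta+O\big(\|\Delta\|_F/\sqrt b\big),$$
uniformly over a $1/4$-net of vectors $w$. The first term does not depend on $w$, and the second is $o(\sqrt M)$. So the two partial traces differ by a scalar matrix plus $o(\sqrt M)$. Composing this coupling with the approximations (14) completes the proof. ∎

### B. Thresholds for a rank-one signal

Let $\mathcal X=\lambda\,u_1\otimes\dots\otimes u_N+\mathcal N$, with unit vectors $u_n$ and $\lambda^2=\theta\sqrt M$. Then (13) becomes
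$$\theta_1=\theta,\qquad\theta_{n+1}=\theta_n\,m(\theta_n,\rho_n)/\sqrt{\rho_n}.\tag{15}$$
A truncation keeps the fraction $m$ of the signal energy, and it multiplies the width of the next noise spectrum by $\sqrt\rho$. The next lemma compares the two effects.

**Lemma 9.** The function $m(\theta,\rho)$ is nondecreasing in $\theta$, and for every $\rho\in(0,1)$,
$$m(\sqrt2-1,\rho)<\sqrt\rho<m(1,\rho).$$
For each $\theta>\sqrt2-1$, we have $m(\theta,\rho)>\sqrt\rho$ when $\rho$ is close enough to 1.

*Proof.* For $\theta\ge1$, the denominator in the definition of $m$ increases with $\theta$. For $\theta<\theta'\le1$, the density ratio $d\mu_{\theta'}/d\mu_\theta$ increases with $x$, since its derivative has the sign of $(\theta'-\theta)(1-\theta\theta')$. So upper tails increase. This proves monotonicity.

For $0<\theta\le1$, regard $\rho$ and $m$ as functions of $\tau$, and put $\delta=1+\theta^2-2\theta\cos\tau$. Then $\rho'=(2/\pi)\sin^2\tau$ and $m'=\rho'/\delta$. The function $\psi=\rho-m^2$ vanishes at $0$ and $\pi$. Its derivative has the sign of $\chi=\delta-2m$. In turn, $\chi'$ has the sign of $h=\theta\delta-(2/\pi)\sin\tau$, which has at most two zeros per period. Also,
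$$\chi(0)=(1-\theta)^2,\qquad\chi(\pi)=(1+\theta)^2-2.$$

If $\theta=1$, then $h(0)=0$, $h'(0)<0$ and $h(\pi)>0$. So $h$ has the sign pattern $(-,+)$ on $(0,\pi)$. Then so does $\chi$, and $\psi<0$.

If $\theta=\sqrt2-1$, then $h$ is positive at both ends and $\chi(0)>0=\chi(\pi)$. So $h$ has the pattern $(+,-,+)$, $\chi$ has the pattern $(+,-)$, and $\psi>0$.

If $\sqrt2-1<\theta\le1$, then $\chi(\pi)>0$, so $\psi<0$ near $\pi$. Larger $\theta$ follow by monotonicity. ∎

Thus $\theta_{N-1}$ increases continuously and strictly from $0$ to $\infty$ with $\theta$. Let $\theta_c=\theta_c(\rho_1,\dots,\rho_{N-2})$ be the value of $\theta$ for which $\theta_{N-1}=1$.

**Theorem 10.** In the rank-one model, take the target mrank $(R_1,\dots,R_{N-2},1,R_N)$. Assume $R_n=\rho_nI_n$ for $n\le N-2$ and $R_N=\min\{I_N,R_1\cdots R_{N-2}\}$. Let $\hat u$ be the unit factor of the output in mode $N-1$.

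(a) For THOSVD, $\langle\hat u,u_{N-1}\rangle^2\to(1-\theta^{-2})_+$, which is positive exactly when $\theta>1$.

(b) For SeMP and SeLRAP, $\langle\hat u,u_{N-1}\rangle^2\to(1-\theta_{N-1}^{-2})_+$, which is positive exactly when $\theta>\theta_c$.

(c) We always have $\sqrt2-1<\theta_c<1$. The infimum of $\theta_c$ over $N$ and $\rho_1,\dots,\rho_{N-2}$ is $\sqrt2-1$.

*Proof.* Part (a) is known [7]–[9]. It also follows from (3) and the case $n=1$ of Theorem 8, after relabeling.

For SeMP, $\hat u$ is the dominant eigenvector of $H_{N-1}$, so (b) follows from Theorem 8 and (3). For SeLRAP, the choice of $R_N$ gives $\mathcal Z^{(N)}=\mathcal W^{(N)}$. The mode-$(N-1)$ unfolding of this tensor is a multiple of the dominant right singular vector of $W^{(N-1)}_{\langle N-1\rangle}$. Hence $\mathcal Z^{(N-1)}=\mathcal W^{(N-1)}\bullet_{N-1}\hat u\hat u^T$. The remaining steps multiply in other modes only, so they preserve this factor.

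By Lemma 9, the sequence (15) is strictly increasing when $\theta=1$, and decreasing when $\theta=\sqrt2-1$. This gives the two inequalities in (c). For $\theta>\sqrt2-1$, choose a rational $\rho$ with $\gamma=m(\theta,\rho)/\sqrt\rho>1$, and use it in the first $N-2$ modes. Monotonicity gives $\theta_{N-1}\ge\gamma^{N-2}\theta$, which exceeds 1 for large $N$. ∎

Above the threshold, the projection stage of SeLRAP also restores what the first truncation lost.

**Corollary 11.** Let $N=3$ and $\theta>\theta_c$, and take the target mrank $(R,1,R)$ with $R=\rho_1I_1\le I_3$. Write each output as an $I_1\times I_3$ matrix times $\hat u$ in mode 2. For SeLRAP, the dominant singular vectors of this matrix have squared correlations with $u_1$ and $u_3$ that tend to 1. For SeMP, the squared correlation with $u_1$ tends to $m(\theta,\rho_1)<1$.

*Proof.* Put $Y=\mathcal X\bullet_2\hat u^T$ and $\lambda'=\lambda\langle\hat u,u_2\rangle$. By Theorem 10, $|\lambda'|$ has exact order $I^{3/4}$. Lemma 1(a) then gives $Y/\lambda'=u_1u_3^T+o(1)$ in spectral norm.

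The SeMP matrix is $P_1Y$, and $\|P_1u_1\|^2\to m(\theta,\rho_1)>0$ by Theorem 8. This proves the claim for SeMP.

The SeLRAP matrix is $Y\Pi$, where $\Pi$ projects onto the row space of $P_1Y$. That space contains $Y^TP_1u_1/\lambda'=\|P_1u_1\|^2u_3+o(1)$. Thus $\Pi u_3=u_3+o(1)$, and $Y\Pi/\lambda'=u_1u_3^T+o(1)$. ∎

## V. NUMERICAL VALUES

### A. Gains on random tensors

Goulart and Comon [1] report the mean of $1-\sqrt{\varepsilon_{\rm SeLRAP}/\varepsilon_{\rm Alg}}$. Table I lists their four scenarios in which every $\rho_n=1/2$. It compares their values with (9)–(11), evaluated with $\|\mathcal X\|_F^2=M$ and without remainders. Their tensors are small and have complex uniform entries, so they lie outside our assumptions and the comparison is only indicative.

**TABLE I.** Relative gain of SeLRAP, multiplied by $10^3$

| Dimensions | Over THOSVD, formula | Over THOSVD, [1] | Over SeMP, formula | Over SeMP, [1] |
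|---|---|---|---|---|
| (20, 20, 20) | 31.1 | 26.5 | 10.2 | 6.53 |
| (4, 8, 16, 20) | 18.8 | 21.1 | 2.63 | 1.49 |
| (20, 16, 8, 4) | 14.1 | 13.3 | 7.81 | 6.80 |
| (20, 20, 20, 20) | 5.37 | 5.72 | 0.72 | 0.66 |

The formulas overestimate the gain over SeMP at these sizes. For the largest tensor, both predictions are within 10% of the reported values.

### B. Thresholds

For $0<\theta<1$, integrating the expansion $\sin t/(1+\theta^2-2\theta\cos t)=\sum_{k\ge0}\theta^k\sin((k+1)t)$ against $\sin t$ gives
$$\pi\,m(\theta,\rho)=\tau+\phi-\frac{\phi-\theta\sin\tau}{\theta^2},\qquad\phi=\arctan\frac{\theta\sin\tau}{1-\theta\cos\tau}.$$
For $N=3$, this yields $\theta_c(1/2)\approx0.89$ and $\theta_c(1/10)\approx0.81$. For $N=4$, it yields $\theta_c(1/2,1/10)\approx0.75$. The threshold of THOSVD is 1 in each case.

## VI. CONCLUSION

For large real Gaussian tensors with proportional dimensions and ranks, the ranking of THOSVD, SeMP and SeLRAP observed in [1] holds with probability tending to one, and both gaps have explicit leading terms. Sequential truncation also changes which signals are found. When the unit mode is processed next to last, after proportional truncations, SeMP and SeLRAP begin to recover a rank-one signal strictly below the unfolding threshold.

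Our spectral-norm argument needs two unprocessed modes. We expect (13) to describe the last mode as well, but have not proved it. Complex or non-Gaussian noise, and sweeps whose initial ranks grow more slowly than the dimensions, are not treated here.
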